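\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rb}{\bar\rho}

\begin{document}

\begin{center}
{\bf AN ELEMENTARY PROOF OF THE CENTRAL LIMIT THEOREM FOR RANDOM COEFFICIENT AUTOREGRESSIVE PROCESSES IN BANACH SPACES OF TYPE 2}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.}
We study the stationary solution of $X_n-\mu=\rho_n(X_{n-1}-\mu)+\varepsilon_n$ in a separable Banach space, where the operators $\rho_n$ and the centered innovations $\varepsilon_n$ form two independent i.i.d.\ sequences. For $\E\|\rho_0\|^2<1$ and $\E\|\varepsilon_0\|^2<\infty$, Sharipov deduced the central limit theorem in $2$-smooth spaces from a central limit theorem for Banach-valued martingales. We deduce it from the classical finite-dimensional theorem, by restarting the recursion at regular intervals. This proof uses neither martingales nor the ergodic theorem, and it works in every separable space of type $2$. We also give a direct proof of Sharipov's complete convergence theorem, valid in spaces of type $r$ when $1<p<r\le2$, $\E\|\rho_0\|^p<1$ and $\E\|\varepsilon_0\|^p<\infty$.

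\section{Introduction}

A record of curves observed one after another is naturally treated as a time series with values in a function space. The basic model for the dependence between successive curves is the functional autoregression with a fixed operator, whose theory is set out in Bosq \cite{Bosq}. For a fixed operator of norm less than one, the central limit theorem (CLT) passes from the innovations to the process in any separable Banach space. Ra\v{c}kauskas and Suquet \cite{RS} proved the same for linear processes with summable deterministic coefficients.

Here the operator is drawn afresh at every step. Finite-dimensional models of this kind are the subject of Nicholls and Quinn \cite{NQ}, and Hilbert space versions were studied by Guillas \cite{Gui} and by Boukhiar and Mourid \cite{BM}. Sharipov \cite{Sh} treated Banach spaces. He proved the CLT in $2$-smooth spaces for i.i.d.\ operators with $\E\|\rho_0\|^2<1$, independent of square integrable i.i.d.\ innovations \cite[Theorem 3.11]{Sh}. He also proved complete convergence under moments of order $p\in(1,2)$ in $r$-smooth spaces, $r>p$ \cite[Theorem 3.8]{Sh}.

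His proof of the CLT follows Gordin \cite{Gor}: the partial sum is a martingale plus a negligible term, and Woyczy\'nski's CLT for martingales in $2$-smooth spaces \cite{Woy} is applied. The reduction is short, but the quoted theorem carries the work. Behind it stand the scalar martingale CLT, the ergodic theorem and a tightness argument. The result also follows from the invariance principle of Cuny \cite{Cuny} and, in a class of smooth spaces with a Schauder basis, from the CLT of Bigot \cite{Big}. Both again rest on martingale limit theorems. Heinrichs and Rodr\'iguez \cite{HR} treat general functions of i.i.d.\ sequences by big and small blocks and a separate proof of tightness. They assume a Schauder basis, moments of order greater than $2$, and an entropy condition, which they remark could be replaced by type $2$.

Our aim is a short proof of Sharipov's CLT that quotes no limit theorem for dependent variables and none for infinite-dimensional ones. We restart the recursion every $m$ steps, which makes the block sums i.i.d., and we round each block sum to finitely many values. One inequality for independent vectors shows that these two operations change the normalized sum by $O(m^{-1/2})$ in $\mathbf L^2$ as $n\to\infty$. The CLT in $\mathbb R^d$ and the completeness of the space of probability laws then finish the proof. There is no martingale, no ergodic theorem, no second family of small blocks and no separate verification of tightness. Since only independent vectors are ever summed, type $2$ replaces $2$-smoothness, and this condition on the space cannot be weakened. The observation behind the error estimate also yields the complete convergence theorem. The strong law and the lemma on exponential moments in \cite{Sh} do not depend on martingales, and we do not revisit them.

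The individual devices are classical. Blocking goes back to Bernstein \cite{Ber} and to Hoeffding and Robbins \cite{HoR}, and approximation by processes with finite memory is standard for functional time series \cite{HK}. Estimating one lag at a time is customary for linear processes. Rounding to finitely many values is the usual way to prove the i.i.d.\ theorem of Hoffmann-J{\o}rgensen and Pisier \cite{HJP}; see \cite[Chapter 10]{LT}. The truncation used for complete convergence is the familiar one for theorems of Baum--Katz type \cite{BK}. Our contribution is to show that, after conditioning on the operators, these devices suffice for the present model.

Section 2 fixes the notation and lists the facts that we quote. The results are stated in Section 3 and proved in Section 4, which ends with an example.

\section{Notations and definitions}

Throughout, $\B$ is a real separable Banach space with dual $\B^*$, and $\mathcal L(\B)$ is the space of bounded operators on $\B$ with its Borel $\sigma$-field. All three norms are written $\|\cdot\|$. For a random variable $U$ we put $\|U\|_p=(\E\|U\|^p)^{1/p}$. Since $\B$ is separable, the map $(A,x)\mapsto Ax$ is jointly measurable, so random operators may be applied to random vectors.

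\begin{definition}
Let $\mu\in\B$, and let $\rho_n$ and $\varepsilon_n$ be random variables in $\mathcal L(\B)$ and $\B$ respectively. A \emph{BRCA(1) process} (Banach-valued random coefficient autoregression of order one) is a strictly stationary solution of
\begin{equation}\label{eq:model}
X_n-\mu=\rho_n(X_{n-1}-\mu)+\varepsilon_n,\qquad n\in\Z.
\end{equation}
We write $S_n=X_1+\dots+X_n$.
\end{definition}

\begin{definition}
For centered square integrable $U,V$ in $\B$, define $C_{U,V}:\B^*\to\B$ by $C_{U,V}f=\E[f(U)V]$. The \emph{covariance operator} of $U$ is $C_U=C_{U,U}$. A random vector $G$ in $\B$ has the law $\mathcal N(0,C_U)$ if $f(G)$ is centered normal with variance $\E f(U)^2$ for every $f\in\B^*$.
\end{definition}

\begin{definition}
Let $1<r\le2$. The space $\B$ is of \emph{type $r$} if there is $T\ge1$ such that
\begin{equation}\label{eq:type}
\E\|\xi_1+\dots+\xi_n\|^r\le T^r\sum_{i=1}^n\E\|\xi_i\|^r
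\end{equation}
for all independent centered $\xi_1,\dots,\xi_n$ in $\B$. It is \emph{$r$-smooth} if there are an equivalent norm $|\cdot|$ and a constant $\kappa$ such that $|x+y|+|x-y|\le2+\kappa|y|^r$ for all $x,y$ with $|x|=1$.
\end{definition}

Every $r$-smooth space is of type $r$. This is well known (see \cite{As}), and we recall the reason. Apply the scalar inequality $a^r\le1+r(a-1)+|a-1|^r$, $a\ge0$, to $a=|x\pm y|$ with $|x|=1$. By homogeneity,
\[
|x+y|^r+|x-y|^r\le2|x|^r+(r\kappa+2)|y|^r,\qquad x,y\in\B.
\]
If $\xi$ is centered, then $\E|x-\xi|^r\ge|x|^r$, and so $\E|x+\xi|^r\le|x|^r+(r\kappa+2)\E|\xi|^r$. Induction gives \eqref{eq:type}.

The proof of the CLT quotes two textbook facts.
\begin{enumerate}
\item[(F1)] If $V_1,V_2,\dots$ are i.i.d., centered and take finitely many values, then $N^{-1/2}(V_1+\dots+V_N)$ converges in law to $\mathcal N(0,C_{V_1})$. This is the classical CLT in the finite-dimensional span of the values.
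\item[(F2)] Put $\beta(U,V)=\sup|\E g(U)-\E g(V)|$, the supremum being over all $g:\B\to\mathbb R$ with $\sup|g|+\operatorname{Lip}(g)\le1$. Then $\beta$ is a complete metric on the probability laws on $\B$, and it metrizes weak convergence \cite[Theorem 11.3.3 and Corollary 11.5.5]{Dud}. Clearly $\beta(U,V)\le\|U-V\|_2$.
\end{enumerate}
For complete convergence we use the Kolmogorov--Doob maximal inequality instead.
\begin{enumerate}
\item[(F3)] For independent centered $\xi_1,\dots,\xi_n$ in $\B$, $s\ge1$ and $x>0$,
\[
\Prob\Big(\max_{k\le n}\|\xi_1+\dots+\xi_k\|\ge x\Big)\le x^{-s}\,\E\|\xi_1+\dots+\xi_n\|^s .
\]
\end{enumerate}

\section{Main results}

Iterating \eqref{eq:model} produces the terms
\[
Y_{i,0}=\varepsilon_i,\qquad Y_{i,j}=\rho_i\rho_{i-1}\cdots\rho_{i-j+1}\varepsilon_{i-j},\quad j\ge1 .
\]
We call $j$ the \emph{lag}. For $p\ge1$, we work under the assumptions of \cite{Sh}, grouped as follows.
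\begin{description}
\item[(A1)] The sequences $(\rho_n)_{n\in\Z}$ and $(\varepsilon_n)_{n\in\Z}$ are i.i.d.\ and independent of each other.
\item[(A2($p$))] $\sigma:=\|\varepsilon_0\|_p<\infty$ and $\E\varepsilon_0=0$.
\item[(A3($p$))] $q:=\|\rho_0\|_p<1$.
\end{description}
Both theorems below rest on one observation:
\begin{equation}\label{eq:key}
\text{for fixed $j$, the $Y_{i,j}$, $i\in\Z$, are independent and centered given $(\rho_n)$.}
\end{equation}
Indeed, once the operators are fixed, these vectors are bounded linear images of distinct innovations.

We begin with two routine lemmas, which identify the process and its limiting covariance. They hold in any separable Banach space. They correspond to Lemma 3.1 and Theorem 3.4 of \cite{Sh}, and we include their standard proofs to keep the paper self-contained.

\begin{lemma}\label{lem:exist}
Assume {\rm(A1), (A2($p$)), (A3($p$))} for some $p\ge1$. Then $\|Y_{i,j}\|_p\le\sigma q^j$, and the only strictly stationary solution of \eqref{eq:model} is
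\begin{equation}\label{eq:series}
X_i=\mu+\sum_{j\ge0}Y_{i,j}.
\end{equation}
The series converges absolutely, both almost surely and in $\mathbf L^p$.
\end{lemma}

Define the mean operator by $\rb x=\E(\rho_0x)$. Since $\|\rb\|\le q<1$, we may put
\[
M=(I-\rb)^{-1}\big((X_1-\mu)-\rb(X_0-\mu)\big).
\]

\begin{lemma}\label{lem:cov}
Assume {\rm(A1), (A2(2)), (A3(2))}. Then $n^{-1}C_{S_n-n\mu}\to C_M$ in operator norm.
\end{lemma}

The central result is the following.

\begin{theorem}\label{thm:clt}
Let $\B$ be of type $2$, for instance $2$-smooth, and assume {\rm(A1), (A2(2)), (A3(2))}. Then the BRCA(1) process satisfies
\[
\sqrt n\Big(\frac{S_n}{n}-\mu\Big)\xrightarrow{\ \mathcal D\ }\mathcal N(0,C_M),\qquad n\to\infty .
\]
\end{theorem}

\begin{remark}
1) The $2$-smooth case is \cite[Theorem 3.11]{Sh}. The formula for the covariance printed there is the random vector $M$ with $\mu=0$; it is to be read as the covariance operator of that vector.

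2) The extension to type $2$ is strict, because $2$-smooth spaces are reflexive while spaces of type $2$ need not be \cite{Jam}. No further extension is possible. For $\rho_n=0$ the theorem says that every centered square integrable vector satisfies the CLT, and this property forces type $2$ \cite{HJP}, \cite[Theorem 10.5]{LT}.
\end{remark}

Our second theorem gives a rate in the law of large numbers.

\begin{theorem}\label{thm:bk}
Let $1<p<r\le2$. Let $\B$ be of type $r$, for instance $r$-smooth, and assume {\rm(A1), (A2($p$)), (A3($p$))}. Then for all $\alpha>0$ and $\delta>0$ the BRCA(1) process satisfies
\[
\sum_{n\ge1}n^{\alpha p-2}\,\Prob\Big(\max_{k\le n}\|S_k-k\mu\|\ge\delta n^\alpha\Big)\le K\delta^{-p}\,\E\|\varepsilon_0\|^p,
\]
where $K<\infty$ depends only on $p,r,\alpha,q$ and $T$.
\end{theorem}

\begin{remark}
For $r$-smooth spaces and $1\le1/\alpha\le p$, the convergence of this series is \cite[Theorem 3.8]{Sh}, where the sums are understood to be centered.
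\end{remark}

\section{Proofs}

Replacing $X_n$ by $X_n-\mu$, we take $\mu=0$.

\medskip\noindent\textbf{Proof of Lemma \ref{lem:exist}.}
We have $\|Y_{i,j}\|\le\|\rho_i\|\cdots\|\rho_{i-j+1}\|\,\|\varepsilon_{i-j}\|$, and the factors are independent. This gives $\|Y_{i,j}\|_p\le\sigma q^j$, and with it both kinds of convergence. The sum \eqref{eq:series} is strictly stationary, and it solves \eqref{eq:model} because $\rho_iY_{i-1,j}=Y_{i,j+1}$. If $(X_i')$ is another strictly stationary solution, then
\[
\|X_i-X_i'\|\le\|\rho_i\|\cdots\|\rho_{i-j+1}\|\,\big(\|X_{i-j}\|+\|X'_{i-j}\|\big).
\]
As $j\to\infty$, the product of operator norms tends to $0$ in $\mathbf L^p$ and the bracket is bounded in probability. Hence $X_i=X_i'$ almost surely. \qed

\medskip\noindent\textbf{Proof of Lemma \ref{lem:cov}.}
Put $C=C_{X_0}$ and $R=(I-\rb)^{-1}=\sum_{h\ge0}\rb^{\,h}$. For $h\ge0$ the pair $(\rho_{h+1},\varepsilon_{h+1})$ is independent of $(X_0,X_h)$, so $C_{X_0,X_{h+1}}=\rb\,C_{X_0,X_h}$. Thus $C_{X_0,X_h}=\rb^{\,h}C$ and, by transposition, $C_{X_h,X_0}=C(\rb^*)^h$. By stationarity,
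\[
\frac{C_{S_n}}n=C+\sum_{h=1}^{n-1}\Big(1-\frac hn\Big)\big(\rb^{\,h}C+C(\rb^*)^h\big)\longrightarrow RC+CR^*-C .
\]
The case $h=1$ also gives $C_{X_1-\rb X_0}=C-\rb C\rb^*$. Since $R\rb=R-I$,
\[
C_M=RCR^*-(R-I)C(R-I)^*=RC+CR^*-C.
\]
The two expressions agree. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm:clt}.}
By \eqref{eq:key}, we may apply \eqref{eq:type} conditionally on $(\rho_n)$ and then integrate. For every lag $j$ and every finite set $J\subset\Z$, this gives
\begin{equation}\label{eq:lag}
\Big\|\sum_{i\in J}Y_{i,j}\Big\|_2\le T\sigma q^j\sqrt{|J|}.
\end{equation}

\emph{Step 1: restarting.} Fix $m\ge1$ and cut the positive integers into blocks of length $m$. For $b\ge1$ let
\[
W_b=\sum_{(i,j):\ (b-1)m<i-j\le i\le bm}Y_{i,j}.
\]
This is the sum over the $b$th block when the recursion enters that block from the state $0$. It is a fixed function of the pairs $(\rho_i,\varepsilon_i)$ with $i$ in the block. Hence the $W_b$ are i.i.d., centered and square integrable.

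Let $N=\lfloor n/m\rfloor$. A term $Y_{i,j}$ of $S_n$ is missing from $W_1+\dots+W_N$ only if $i$ is one of the first $j$ points of a complete block, or $Nm<i\le n$. So at most $jN+m\le(j+1)(N+m)$ terms of lag $j$ are missing. Summing \eqref{eq:lag} over $j$, we obtain
\begin{equation}\label{eq:restart}
\Big\|S_n-\sum_{b=1}^NW_b\Big\|_2\le c_0\sqrt{N+m},\qquad c_0=T\sigma\sum_{j\ge0}q^j\sqrt{j+1}<\infty .
\end{equation}

\emph{Step 2: rounding.} Simple functions are dense in $\mathbf L^2$, so there is a Borel map $\varphi:\B\to\B$ with finite range such that $\|W_1-\varphi(W_1)\|_2\le1/2$. Put $V_b=\varphi(W_b)-\E\varphi(W_b)$. The differences $W_b-V_b$ are independent and centered, and $\|W_b-V_b\|_2\le1$. By \eqref{eq:type}, their sum over $b\le N$ has $\mathbf L^2$ norm at most $T\sqrt N$. Write
\[
Z_n=\frac{S_n}{\sqrt n},\qquad Z_{n,m}=\frac{V_1+\dots+V_N}{\sqrt n},\qquad c=c_0+T .
\]
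The constant $c$ does not depend on $m$. Since $N/n\to1/m$, \eqref{eq:restart} yields
\begin{equation}\label{eq:approx}
\limsup_{n\to\infty}\|Z_n-Z_{n,m}\|_2\le\frac c{\sqrt m}.
\end{equation}

\emph{Step 3: the limit.} By (F1), as $n\to\infty$, $Z_{n,m}$ converges in law to a centered Gaussian vector $G_m$ with covariance $C_{V_1}/m$. By \eqref{eq:approx},
\[
\limsup_{n\to\infty}\beta(Z_n,G_m)\le\frac c{\sqrt m}\qquad\text{for every }m .
\]
The laws of the $Z_n$ therefore form a Cauchy sequence. By (F2), $Z_n$ converges in law to some random vector $G$ in $\B$, and $\beta(G,G_m)\le c/\sqrt m$.

Let $f\in\B^*$. As $n\to\infty$, we have $\E f(Z_n)^2\to\E f(M)^2$ by Lemma \ref{lem:cov}, and $\E f(Z_{n,m})^2=(N/n)\E f(V_1)^2\to\E f(G_m)^2$. So \eqref{eq:approx} gives
\[
\big|\,\|f(M)\|_2-\|f(G_m)\|_2\,\big|\le\frac{c\|f\|}{\sqrt m}.
\]
Thus $f(G)$ is the limit in law of the centered normal variables $f(G_m)$, whose variances tend to $\E f(M)^2$. This means that $G$ has the law $\mathcal N(0,C_M)$. \qed

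\medskip\noindent\textbf{Proof of Theorem \ref{thm:bk}.}
Put $\psi(t)=\min(t,t^r)$. We need two estimates involving this function.

First, let $\xi_1,\dots,\xi_n$ be independent and centered. Set $\xi_i'=\xi_i\mathbf 1_{\{\|\xi_i\|\le1\}}$ and $\xi_i''=\xi_i-\xi_i'$, so that $\xi_i=(\xi_i'-\E\xi_i')+(\xi_i''-\E\xi_i'')$. Apply (F3) with $x=1/2$ to each part, using $s=r$ and \eqref{eq:type} for the first and $s=1$ for the second. We get
\begin{equation}\label{eq:max}
\begin{split}
\Prob\Big(\max_{k\le n}\Big\|\sum_{i=1}^k\xi_i\Big\|\ge1\Big)
&\le(4T)^r\sum_{i=1}^n\E\|\xi_i'\|^r+4\sum_{i=1}^n\E\|\xi_i''\|\\
&\le(4T)^r\sum_{i=1}^n\E\psi(\|\xi_i\|).
\end{split}
\end{equation}

Second, for $a,L>0$ we have $\sum_{n\le L}n^{a-1}\le(1+1/a)L^a$ and $\sum_{n>L}n^{-a-1}\le(1+1/a)L^{-a}$. Hence, for $y>0$ and $L=y^{1/\alpha}$,
\begin{equation}\label{eq:sum}
\sum_{n\ge1}n^{\alpha p-1}\psi\Big(\frac y{n^\alpha}\Big)
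=y\sum_{n\le L}n^{\alpha(p-1)-1}+y^r\sum_{n>L}n^{-\alpha(r-p)-1}\le K_0y^p,
\end{equation}
with $K_0=K_0(p,r,\alpha)$. The bound is trivial for $y=0$.

Now let $\theta=(1+q)/2$ and $w_j=(1-\theta)\theta^j$, so that $\sum_{j\ge0}w_j=1$. If $\max_{k\le n}\|S_k\|\ge\delta n^\alpha$, then by \eqref{eq:series} there is a lag $j$ with $\max_{k\le n}\|\sum_{i=1}^kY_{i,j}\|\ge\delta w_jn^\alpha$. By \eqref{eq:key}, we may apply \eqref{eq:max} conditionally on $(\rho_n)$ to $\xi_i=Y_{i,j}/(\delta w_jn^\alpha)$. Integrating and summing over $j$ gives
\[
\Prob\Big(\max_{k\le n}\|S_k\|\ge\delta n^\alpha\Big)\le(4T)^r\,n\sum_{j\ge0}\E\psi\Big(\frac{\|Y_{0,j}\|}{\delta w_jn^\alpha}\Big).
\]
Multiply by $n^{\alpha p-2}$ and sum over $n$. By \eqref{eq:sum}, the result is at most
\[
(4T)^rK_0\sum_{j\ge0}\frac{\E\|Y_{0,j}\|^p}{(\delta w_j)^p}
\le\frac{(4T)^rK_0\,\sigma^p}{\delta^p(1-\theta)^p}\sum_{j\ge0}\Big(\frac q\theta\Big)^{jp}.
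\]
The last series converges because $q<\theta$. \qed

\medskip
We close by showing that, unlike in the case of a fixed operator, the CLT for the innovations cannot replace the assumption on the space. The example is built on the classical bounded random vector in $c_0$ that fails the CLT.

\begin{example}
Let $\B$ be the space of real sequences $(x(k))_{k\ge0}$ tending to $0$, with the supremum norm and unit vectors $e_k$. Take independent symmetric signs $s_{n,k}$, $n\in\Z$, $k\ge0$, and put
\[
\varepsilon_n=s_{n,0}\,e_0,\qquad \eta_n=\sum_{k\ge1}\frac{s_{n,k}\,e_k}{\sqrt{\ln(k+2)}},\qquad \rho_nx=x(0)\,\eta_n .
\]
The innovations are bounded and one-dimensional, and $\|\rho_n\|=(\ln3)^{-1/2}<1$. So (A1), (A2(2)) and (A3(2)) hold. Since $\rho_n\rho_{n-1}=0$, we have $X_n=s_{n,0}e_0+s_{n-1,0}\eta_n$.

The signs $s_{n-1,0}s_{n,k}$, $n\in\Z$, $k\ge1$, are independent. A limit in law of $S_n/\sqrt n$ would therefore have coordinates $g_k/\sqrt{\ln(k+2)}$, $k\ge1$, with independent standard normal $g_k$. By the Borel--Cantelli lemma, almost surely infinitely many of these exceed $1$. Hence no such limit exists in $\B$.
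\end{example}

\end{document}
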